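\documentclass[runningheads,a4paper]{llncs}
\usepackage{mathtools,amssymb}
\newcommand{\ert}[1]{\mathsf{ert}[#1]}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\AST}{\mathsf{AST}}
\newcommand{\PAST}{\mathsf{PAST}}
\newcommand{\EPT}{\mathsf{EPT}}
\newcommand{\AVP}{\mathsf{AVP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ctx}{\mathcal{K}}
\newcommand{\While}{\mathtt{while}}
\newcommand{\If}{\mathtt{if}}
\newcommand{\Else}{\mathtt{else}}

\begin{document}

\title{Sequential Composition of Probabilistic Programs with Finite Expected Run--Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Finite expected run--time is not preserved by sequential composition. This paper asks what composition generates. For programs built from elementary string operations and fair coins, without non--determinism, we prove that every almost--surely terminating program has exactly the output distribution of a composition of two programs with finite expected run--time. The first factor is a fixed geometric loop, and the second uses the given program as a black box. For the same programs, the closure of expected polynomial time under composition is, up to equivalence, Levin's polynomial time on average. With demonic choice both statements fail: $k+1$ factors express more than $k$, and some almost--surely terminating program has no finite factorization. Finally, for $\mathtt{halt}$--free programs and contexts with arbitrary distribution expressions, we characterize when one program can replace another without making a finite expected run--time infinite.
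\end{abstract}

\section{Introduction}

Randomized algorithms and samplers are assembled from parts, and one would like their efficiency to follow from the efficiency of those parts. The usual measure is the expected run--time. A program is \emph{almost--surely terminating} if it stops with probability one, and \emph{positively} so if its expected run--time is finite.

Kaminski, Katoen, Matheja and Olmedo~\cite{KKMO} introduced the $\mathsf{ert}$--calculus for reasoning about this measure. They also observed that positive almost--sure termination does not compose. In essence, their example is
\[
C_1\colon\ x:=1;\ \While\,(\text{fair coin})\,\{x:=2x\}
\qquad
C_2\colon\ \While\,(x>0)\,\{x:=x-1\}~.
\]
Each program has finite expected run--time from every state, but $C_1;C_2$ does not. Expected polynomial time has the same defect, and in complexity theory it is usually replaced by Levin's more liberal \emph{polynomial time on average}~\cite{Levin}.

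The example leaves open how much is lost. Compositions of programs with finite expected run--time might form a small class that keeps some quantitative guarantee. They might also include everything that terminates almost surely. We show that the answer depends on whether the language has non--determinism, and we identify the comparison of run--times that does survive composition.

\begin{enumerate}
\item \emph{Without non--determinism, two factors give everything} (Theorems~\ref{thm:factor} and~\ref{thm:closure}). Consider programs made of elementary string operations and fair coins. We transform any such program $C$ into an exactly equivalent program $G;C^\sharp$, where $G$ is a fixed variant of $C_1$. If $C$ terminates almost surely, then $C^\sharp$ has finite expected run--time. If $C$ is polynomial on average, then $C^\sharp$ runs in expected polynomial time. So, up to equivalence, almost--sure termination and Levin's notion are the \emph{smallest} compositional extensions of finite and of polynomial expected run--time.

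\item \emph{With demonic choice, no number of factors suffices} (Theorem~\ref{thm:hierarchy}). For every $k$, some composition of $k+1$ expected polynomial--time programs is not equivalent to any composition of $k$ programs with finite expected run--time. One program that is polynomial on average has no finite factorization at all.

\item \emph{What survives is an order--of--magnitude comparison} (Theorem~\ref{thm:context}). Consider $\mathtt{halt}$--free programs, and contexts with arbitrary distribution expressions. Replacing $D$ by $C$ preserves finite expected run--time in every context iff there is a constant $k\ge1$ with $\ert{C}(k\cdot f)\preceq k\cdot(1+\ert{D}(f))$ for all continuations $f$.
\end{enumerate}

The difficulty in the first result is to be exact and efficient at once. The loop $G$ should announce a quantile of the run--time distribution of $C$, and $C^\sharp$ should return a run from that quantile. Enumerating all coin sequences achieves this at exponential cost. Sampling only estimates the quantiles, and estimation errors would bias the output. We use a symmetric allocation scheme in which these errors cancel.

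\paragraph{Related work.}
Positive almost--sure termination was studied by Bournez and Garnier~\cite{BG}. Kaminski and Katoen~\cite{KK} place both termination notions in the arithmetical hierarchy. Majumdar and Sathiyanarayana~\cite{MS} treat a weaker demonic variant, in which the bound may depend on the scheduler. The reductions in these works preserve termination properties, whereas ours preserves the output distribution. Ferrer Fioriti and Hermanns~\cite{FH}, Agrawal \emph{et al.}~\cite{ACN} and Huang \emph{et al.}~\cite{HFCG} develop compositional criteria for almost--sure termination. Avanzini \emph{et al.}~\cite{AMS} compose expected cost bounds under a concavity condition. These are sufficient conditions on a given program. We know of no earlier description of the behaviors that composition generates.

Levin's notion is known to contain expected polynomial time and to be robust under composition; see~\cite{BT}. Our contribution is the converse inclusion for exact sampling. Katz and Lindell~\cite{KL} and Goldreich~\cite{Gol} study the related problem of composing expected polynomial--time adversaries.

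Exact simulation from an unknown distribution is the subject of Bernoulli factories~\cite{KO,NP}, which also commit probability mass gradually, with a shrinking safety margin. G\"obel \emph{et al.}~\cite{GLMP} obtain exact samplers from approximate ones by a rare exhaustive computation. Our exactness proof is an instance of the mass transport principle, as used by Holroyd and Peres~\cite{HP}. Balancing within nested blocks is familiar from optimal matching~\cite{AKT}.

Our lower bound combines the classical fact that triangles are rigid under Minkowski decomposition (see Shephard~\cite{She}) with an entropy argument in the spirit of Knuth and Yao~\cite{KY}. Contextual comparison of run--times goes back to Sands~\cite{Sands}. Reasoning up to a constant factor is the basis of Nielson's logic~\cite{Nie}, which the $\mathsf{ert}$--calculus extends.

\paragraph{Organization of the paper.}
Section~\ref{sec:language} fixes the language and the run--time classes. Section~\ref{sec:factor} factors programs without non--determinism. Section~\ref{sec:demonic} proves the hierarchy for demonic choice. Section~\ref{sec:context} treats replacement in context, and Section~\ref{sec:conclusion} concludes. Two calculations are deferred to the appendix.

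\section{Probabilistic Programs and Their Run--Times}
\label{sec:language}

We use the language of~\cite{KKMO} without $\mathtt{halt}$:
\begin{align*}
C ::={}& \mathtt{empty} \mid \mathtt{skip} \mid x:\approx\mu \mid C;C \mid \{C\}\,\Box\,\{C\}\\
&\mid \If\,(\xi)\,\{C\}\,\Else\,\{C\} \mid \While\,(\xi)\,\{C\}~.
\end{align*}
Variables hold binary strings, which may encode numbers. A state $\sigma$ has finitely many non--empty variables, and $|\sigma|$ is their total length. A distribution expression $\mu$, or guard $\xi$, is any map from the values of finitely many variables to distributions over values, or truth values. Assignments, guard evaluations and $\mathtt{skip}$ cost one unit of time. The operator $\Box$ is demonic choice. A program without it is \emph{fully probabilistic}.

The \emph{execution tree} of $C$ from $\sigma$ consists of all finite histories of positive probability. It has binary \emph{choice nodes}, countably branching \emph{chance nodes} (which include deterministic steps), and leaves. A \emph{scheduler} selects a child of every choice node. We write $T$ for the run--time, which is $\infty$ on infinite runs.

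For a function $f$ from states to $[0,\infty]$, the transformer of~\cite{KKMO} satisfies
\begin{equation}\label{eq:op}
\ert{C}(f)(\sigma)=\sup_{\text{schedulers}}\E\bigl[T+f(\text{final state})\bigr]
\end{equation}
by \cite[Theorem~2]{KKMO}. Let $\preceq$ be the pointwise order. The transformer is monotone and continuous. For constants $c\ge0$ and $r\ge1$ it obeys
\begin{equation}\label{eq:laws}
\ert{C}(c+f)=c+\ert{C}(f),\qquad \ert{C}(r f)\preceq r\cdot\ert{C}(f)~;
\end{equation}
see \cite[Theorem~1, Lemma~1]{KKMO}. It maps sequencing to composition, $\Box$ to the maximum, and a conditional to one plus the weighted average of its branches. If $p$ is the probability that $\xi$ holds, then $\ert{\While\,(\xi)\,\{C\}}(f)$ is the least fixed point of
\[
F(X)=1+(1-p)\cdot f+p\cdot\ert{C}(X)~.
\]
Every \emph{upper invariant}, that is, every $I$ with $F(I)\preceq I$, bounds this fixed point from above \cite[Theorem~3]{KKMO}.

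With arbitrary expressions, a single assignment can sample any distribution. Factorization is therefore of interest only when the basic steps are restricted.

\begin{definition}[Elementary programs]
A program is \emph{elementary} if every assignment appends a fixed bit to a variable or deletes its last bit, and every guard is a fair coin or a Boolean combination of tests for emptiness and for the last bit.
\end{definition}

Elementary programs simulate probabilistic multi--tape Turing machines with constant overhead, using two variables per tape. We describe them informally. One step changes $|\sigma|$ by at most one.

\begin{definition}[Run--time classes]
A program $C$ belongs to
\begin{itemize}
\item $\AST$ if $T<\infty$ almost surely, for every state and scheduler;
\item $\PAST$ if $\ert{C}(0)(\sigma)<\infty$ for every $\sigma$;
\item $\EPT$ if $\ert{C}(0)(\sigma)$ is bounded by a polynomial in $|\sigma|$;
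\item $\AVP$ if, for some $\delta>0$, $\E[T^\delta]$ is bounded by a polynomial in $|\sigma|$, uniformly over schedulers.
\end{itemize}
\end{definition}

The last condition is Levin's polynomial time on average, with the average taken over the coins.

To compare behaviors, fix a finite set of \emph{observed} variables. Each scheduler induces a subdistribution of their final values. Let $\Out(C,\sigma)$ be the set of mixtures of these subdistributions, obtained by drawing the scheduler at random.

\begin{definition}[Equivalence]
Programs $C$ and $D$ are \emph{equivalent} if $\Out(C,\sigma)=\Out(D,\sigma)$ for every $\sigma$.
\end{definition}

This is the usual convex--set semantics~\cite{MM}. For fully probabilistic programs it is equality of output distributions.

\section{Factoring Fully Probabilistic Programs}
\label{sec:factor}

All programs in this section are elementary and fully probabilistic. The first factor is always the following loop, in which $x$ is a fresh, unobserved string variable:
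\[
G\colon\quad x:=11;\ \While\,\bigl(\tfrac14\langle\mathsf{true}\rangle+\tfrac34\langle\mathsf{false}\rangle\bigr)\,\{x:=xx\}~.
\]
It ends with $|x|=2^K$, where $\Pr(K=k)=3\cdot4^{-k}$ for $k\ge1$. Its elementary implementation clears its variables and then takes expected time $O(\sum_k4^{-k}2^k)=O(1)$. Hence $G\in\EPT$.

Let $q_C(\sigma,\eta)$ be the least $t\in\mathbb N$ such that $\Pr(T>t)\le\eta$ when $C$ starts in $\sigma$. If there is no such $t$, let it be $\infty$.

\begin{theorem}[Factorization]\label{thm:factor}
From any elementary, fully probabilistic program $C$ one can compute a program $C^\sharp$ of the same kind such that:
\begin{enumerate}
\item $G;C^\sharp$ is equivalent to $C$.
\item There is a constant $c$ such that, for every $\sigma$ and $s=|\sigma|+2$,
\[
\ert{C^\sharp}(0)(\sigma)\le\Bigl(s+q_C\bigl(\sigma,\tfrac1{4s^2}\bigr)\Bigr)^c~.
\]
\end{enumerate}
The program $C^\sharp$ uses $C$ only by running independent copies for given numbers of steps and reading their final states.
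\end{theorem}

\subsection{The Second Factor}

Fix $\sigma$. Consider independent runs $1,2,\ldots$ of $C$ from $\sigma$. Run $i$ has run--time $T_i$ and, if it terminates, final state $O_i$. Put $N_n=256^n$. An \emph{$n$--block} is a set of indices $\{bN_n+1,\ldots,(b+1)N_n\}$ with $b\in\mathbb N$. Let $B_n$ be the $n$--block containing $1$.

Think of each terminating run as one unit of water, and of each index as a tank of height one. The water is released in levels. By level $n\ge0$, run $i$ has released
\[
c_n(i)=(1-4^{-n})\cdot[T_i\le2^n]~.
\]
For $n\ge1$, let $a_n(i)=c_n(i)-c_{n-1}(i)\ge0$ and $A_n(B)=\sum_{i\in B}a_n(i)$. Then
\begin{equation}\label{eq:total}
\sum_{n\ge1}a_n(i)=[T_i<\infty]~.
\end{equation}
The factor $1-4^{-n}$ holds back a reserve. Later levels thus have water to distribute even if no further run finishes for a long time.

Initially every tank $j$ has water height $h_0(j)=0$. At level $n$, each $n$--block $B$ pours the amount $A_n(B)$ into its own tanks, lowest first. Formally, let $L\ge0$ be least with $\sum_{j\in B}(L-h_{n-1}(j))^+=A_n(B)$, and put
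\[
h_n(j)=\max\{h_{n-1}(j),L\}\qquad(j\in B)~.
\]
Induction on $n$ gives
\begin{equation}\label{eq:conserve}
\sum_{j\in B}h_n(j)=\sum_{i\in B}c_n(i),\qquad h_n(j)\le1-4^{-n}~.
\end{equation}
For the second claim, note that $L$ is at most the average of $h_n$ over $B$.

The program $C^\sharp$ works as follows.
\begin{enumerate}
\item Let $K=\lfloor\log_2\max\{|x|,2\}\rfloor$. Draw $U$ uniformly from $(1-4^{1-K},\,1-4^{-K}]$.
\item For $n=1,2,\ldots$, advance the runs in $B_n$ to time $2^n$ and compute $h_n$ on $B_n$. Stop at the first $n$ with $h_n(1)\ge U$.
\item Pick $i\in B_n$ with probability $a_n(i)/A_n(B_n)$. Give the variables of $C$ their values in $O_i$.
\end{enumerate}
In step~3 we have $A_n(B_n)>0$, because tank $1$ has just risen. The real number $U$ is eliminated in Section~\ref{sec:time}.

\begin{lemma}[Exactness]\label{lem:exact}
The programs $G;C^\sharp$ and $C$ are equivalent.
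\end{lemma}
\begin{proof}
The interval for $K=k$ has length $3\cdot4^{-k}$. So in $G;C^\sharp$ the number $U$ is uniform on $(0,1)$ and independent of the runs. Fix a level $n$ and a final state $o$ of $C$. Let
\[
W=\frac1{A_n(B_n)}\sum_{i\in B_n}a_n(i)\,[O_i=o]~,
\]
with $W=0$ if $A_n(B_n)=0$. The probability of stopping at level $n$ and returning $o$ is $\E[(h_n(1)-h_{n-1}(1))\,W]$.

Consider the permutations of $B_n$ that map blocks of every level to blocks. They act transitively on $B_n$. Permuting the runs in this way preserves their joint law and the value of $W$, and permutes the heights accordingly. We may therefore average over the tanks:
\[
\E\bigl[(h_n(1)-h_{n-1}(1))\,W\bigr]
=\frac1{N_n}\E\bigl[A_n(B_n)\,W\bigr]
=\E\bigl[a_n(1)\,[O_1=o]\bigr]~.
\]
By \eqref{eq:total}, the sum over $n$ is $\Pr(T_1<\infty,\ O_1=o)$.\qed
\end{proof}

\subsection{Run--Time of the Second Factor}
\label{sec:time}

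We use McDiarmid's inequality~\cite{McD} in the following form. Suppose that $Y$ is a function of $N$ independent variables, and that changing any one of them changes $Y$ by at most $2$. Then
\begin{equation}\label{eq:mcd}
\Pr(Y-\E Y\ge t)\le e^{-t^2/(2N)}\qquad(t\ge0)~.
\end{equation}
Integrating over $t$ gives $\E[Y^+]\le(\E Y)^++2\sqrt N$.

\begin{lemma}[Stopping level]\label{lem:stop}
Fix $K\ge1$. Let $n>K$ satisfy $\Pr(T_1>2^n)\le4^{-K-1}$. Then $C^\sharp$ continues beyond level $n$ with probability at most $\exp(-16^n/2)$.
\end{lemma}
\begin{proof}
Put $\theta=1-4^{-K}$. The \emph{deficit} of an $l$--block $B$ is
\[
D_l(B)=\sum_{j\in B}(\theta-h_l(j))^+~.
\]
Since the lowest tanks are filled first, all new water reduces the deficit until the deficit vanishes. Thus $D_0(\{j\})=\theta$, and for $l\ge1$,
\begin{equation}\label{eq:deficit}
D_l(B)=Y_l(B)^+,\qquad Y_l(B)=\sum_{B'}D_{l-1}(B')-A_l(B)~,
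\end{equation}
where $B'$ ranges over the $(l-1)$--blocks in $B$. If $Y_n(B_n)\le0$, then $h_n(1)\ge\theta\ge U$, and the program has stopped by level $n$.

By \eqref{eq:deficit}, $Y_l(B)$ is a $1$--Lipschitz function, in the $\ell^1$ norm, of the numbers $a_r(i)$ with $r\le l$ and $i\in B$. By \eqref{eq:total}, changing one run changes it by at most $2$. So \eqref{eq:mcd} applies with $N=N_l$.

Put $\gamma_l=\E[c_l(1)]$ and $z_l=\E[D_l(B_l)]/N_l+\gamma_l$. Taking expectations in \eqref{eq:deficit} gives
\begin{equation}\label{eq:rec}
\E[Y_l(B_l)]=N_l\,(z_{l-1}-\gamma_l),\qquad
z_l\le\max\{z_{l-1},\gamma_l\}+2\cdot16^{-l}~.
\end{equation}
By \eqref{eq:conserve}, no height exceeds $\theta$ at level $K$, and so $z_K=\theta$. Solving the recurrence yields
\begin{equation}\label{eq:mean}
z_{n-1}-\gamma_n\le-4^{-n}~;
\end{equation}
see Appendix~\ref{app:rec}. Now \eqref{eq:mcd} with $t=N_n4^{-n}$ gives $\Pr(Y_n(B_n)>0)\le\exp(-16^n/2)$.\qed
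\end{proof}

\begin{proof}[of Theorem~\ref{thm:factor}]
Part~1 is Lemma~\ref{lem:exact}. For part~2 we first bound the cost of a level.

When $A_n(B)>0$, the number $L$ equals $(A_n(B)+\sum_{j\in S}h_{n-1}(j))/|S|$ for a non--empty set $S\subseteq B$. By induction, all heights at level $n$ have the common denominator $4^n\prod_{l\le n}N_l!$, which has $2^{O(n)}$ bits.

The number $U$ need not be drawn. Given that it exceeds $h_{n-1}(1)$, it is uniform on an interval with known rational endpoints. Its comparison with $h_n(1)$ is thus a coin with rational bias. This coin and the choice in step~3 can be sampled exactly from fair coins by rejection, with at most two trials in expectation. So level $n$, conditioned on any earlier history, takes expected time at most $(s+2^n)^{c'}$ for a constant $c'$.

Assume that $q=q_C(\sigma,1/(4s^2))$ is finite, since otherwise there is nothing to prove. Let $m$ be the least $n$ satisfying the hypothesis of Lemma~\ref{lem:stop}. As $2^K\le s$, we have $1/(4s^2)\le4^{-K-1}$, and hence $2^m\le2(s+q)$. Every $n\ge m$ satisfies the hypothesis too. Therefore
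\[
\ert{C^\sharp}(0)(\sigma)\le m\,(s+2^m)^{c'}+\sum_{n\ge m}e^{-16^n/2}\,(s+2^{n+1})^{c'}~.
\]
The series is $O(s^{c'})$, and the first term is polynomial in $s+q$.\qed
\end{proof}

\subsection{The Compositional Closure}

\begin{theorem}[Closure under composition]\label{thm:closure}
Among elementary, fully probabilistic programs:
\begin{enumerate}
\item A program is in $\AST$ iff it is equivalent to a composition of two programs in $\PAST$.
\item A program is equivalent to one in $\AVP$ iff it is equivalent to a composition of two programs in $\EPT$.
\end{enumerate}
Both statements remain true with ``two'' replaced by ``finitely many''.
\end{theorem}
\begin{proof}
If $C\in\AST$, then $q_C(\sigma,\eta)$ is finite for all $\eta>0$. So $C^\sharp\in\PAST$ by Theorem~\ref{thm:factor}. Conversely, $\AST$ contains $\PAST$ and is closed under composition and equivalence.

If $\E[T^\delta]\le p(|\sigma|)$, then Markov's inequality gives $q_C(\sigma,\eta)\le1+(p(|\sigma|)/\eta)^{1/\delta}$. So $C\in\AVP$ implies $C^\sharp\in\EPT$. Conversely, $\AVP$ contains $\EPT$ and is closed under composition of elementary programs; see Appendix~\ref{app:avp}.\qed
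\end{proof}

In particular, $C\in\AST$ iff $C^\sharp\in\PAST$. A complete method for proving finite expected run--time, such as the upper invariants of~\cite{KKMO}, thus yields a complete method for almost--sure termination of these programs.

\begin{example}[Symmetric random walk]
Consider a fair walk that starts at a position $y$, stored in unary, and stops at $0$. Let it output its number of moves in unary. For $y>0$ the output has infinite expected length, so no single elementary program in $\PAST$ is equivalent to it. The probability of more than $t$ moves is $O(y/\sqrt t)$, so the walk is in $\AVP$. By Theorem~\ref{thm:closure}, it is equivalent to a composition of two expected polynomial--time programs.\hfill$\triangle$
\end{example}

\paragraph{Remark.}
Unless $\mathsf P=\mathsf{ZPP}$, the factor following $G$ in part~2 cannot always be given polynomial \emph{worst--case} run--time. Otherwise we could factor a zero--error decision procedure, take the shortest run of $G$, and fix all remaining coins. The resulting run has positive probability, so its answer is correct.

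\section{Composition with Demonic Choice}
\label{sec:demonic}

The factorization above decides in advance roughly how long a run will be. A demon could exploit this information. We show that no other construction avoids the problem.

\begin{theorem}[Strict hierarchy]\label{thm:hierarchy}
For programs with demonic choice:
\begin{enumerate}
\item For every $k\ge1$, there is a composition $H_k$ of $k+1$ elementary programs in $\EPT$ that is not equivalent to any composition of $k$ programs in $\PAST$.
\item There is an elementary program $H_\infty\in\AVP$ that is not equivalent to any finite composition of programs in $\PAST$.
\end{enumerate}
Both lower bounds allow factors with arbitrary distribution expressions.
\end{theorem}

\subsection{The Separating Programs}

The only observed variable is $w$, which records the answers of the demon. The following fragments have straightforward elementary implementations:
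\begin{align*}
\mathit{Init}\colon\ &w:=\varepsilon;\ x:=1;\ \mathit{on}:=1\\
\mathit{Ask}\colon\ &\{g:=0\}\,\Box\,\{g:=1\};\ \text{append $g$ to $w$}\\
\mathit{Toss}\colon\ &\If\,\bigl(\tfrac14\langle\mathsf{true}\rangle+\tfrac34\langle\mathsf{false}\rangle\bigr)\,\{x:=xx\}\,\Else\,\{\mathit{on}:=0\}\\
\mathit{Loop}\colon\ &g:=1;\ \While\,(\mathit{on}=1\wedge g=1)\,\{\mathit{Toss};\ \If\,(\mathit{on}=1)\,\{\mathit{Ask}\}\}\\
\mathit{Block}\colon\ &\If\,(\mathit{on}=1)\,\{\text{repeat $\mathit{Ask}$ exactly $|x|^3$ times}\}
\end{align*}
Define
\begin{align*}
H_k&=(\mathit{Init};\mathit{Loop});\ (\mathit{Block};\mathit{Loop})^k~,\\
H_\infty&=\mathit{Init};\ \While\,(\mathit{on}=1)\,\{\mathit{Toss};\mathit{Block}\}~.
\end{align*}
Iteration $i\ge0$ of $\mathit{Loop}$ is reached with probability at most $4^{-i}$ and costs $O(2^i(|\sigma|+1))$. Hence each of the $k+1$ factors of $H_k$ is in $\EPT$. In $H_\infty$, exactly $i$ tosses succeed with probability at most $4^{-i}$, and then $T=O(|\sigma|+8^i)$. So $H_\infty\in\AVP$, with $\delta=1/3$.

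Let $H$ be one of these programs. After a failed toss the demon is never asked again. A scheduler therefore amounts to a \emph{branch} $\beta$: the finite or infinite sequence of its answers when all tosses succeed. Let $\mu_\beta$ be the resulting distribution of $w$. It is supported on prefixes of $\beta$. Write $\dist(\beta,\gamma)$ for the total variation distance between $\mu_\beta$ and $\mu_\gamma$.

\begin{lemma}[Geometry of the outputs]\label{lem:geometry}
\begin{enumerate}
\item If $\beta$ and $\gamma$ first differ in an answer preceded by $e$ tosses, then $\dist(\beta,\gamma)\ge4^{-e}$.
\item The distributions of any three distinct branches are linearly independent.
\item Every element of $\Out(H,\sigma)$ that is supported on prefixes of $\beta$ or $\gamma$ is a convex combination of $\mu_\beta$ and $\mu_\gamma$. This includes the case $\beta=\gamma$.
\end{enumerate}
\end{lemma}
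\begin{proof}
Let $u$ be a prefix of a branch $\zeta$ whose last answer is preceded by $e$ tosses. Under $\mu_\zeta$, the output extends $u$ with probability $4^{-e}$. Under a branch that does not extend $u$, this probability is $0$. This proves part~1.

No branch is a proper prefix of another. So for $\zeta\notin\{\beta,\gamma\}$, the distribution $\mu_\zeta$ gives positive mass to words that are prefixes of neither $\beta$ nor $\gamma$. Parts~2 and~3 follow.\qed
\end{proof}

\begin{definition}[Large sets]
A set $B$ of branches is \emph{$0$--large} if it is infinite. It is \emph{$(r+1)$--large} if, for every $M>0$, there are $d>0$ and $r$--large sets $B_1,\ldots,B_N\subseteq B$ such that $d\log_2N\ge M$ and branches from different $B_j$ have distance at least $d$.
\end{definition}

Every $r$--large set is infinite, and its supersets are $r$--large.

\begin{lemma}[Properties of large sets]\label{lem:large}
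\begin{enumerate}
\item If $B'\cup B''$ is $r$--large, then so is $B'$ or $B''$.
\item The set of branches of $H_k$ is $k$--large. That of $H_\infty$ is $r$--large for every $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part~1 is by induction on $r$, and is clear for $r=0$. Take witnesses $B_1,\ldots,B_N$ for $M$. Each has an $(r-1)$--large intersection with $B'$ or with $B''$, and at least half have one with the same side. As $d\le1$, that side has witnesses for $M-1$. One side is obtained for arbitrarily large $M$.

For part~2, fix the answers up to the start of a $\mathit{Loop}$ that is followed by $r$ copies of $\mathit{Block};\mathit{Loop}$. We show by induction that the branches extending them form an $r$--large set. For $r=0$ there are infinitely many. For $r>0$, the demon can leave the loop when the total number of tosses is any sufficiently large $e$. Then $|x|=2^e$, so the next $\mathit{Block}$ can be answered in $N=2^{8^e}$ ways. By induction, each way determines an $(r-1)$--large set. These sets have mutual distance at least $d=4^{-e}$, and $d\log_2N=2^e$ is unbounded.

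The same induction applies to $H_\infty$, with the answers fixed up to the start of any iteration.\qed
\end{proof}

\subsection{The Lower Bound}

Suppose that $P=P_1;\cdots;P_k$ is equivalent to $H$, with all $P_i\in\PAST$. Fix a state $\sigma$ and consider the execution tree of $P$.

Each $\mu_\beta$ is a mixture of outputs of schedulers of $P$. At least one of these outputs is supported on prefixes of $\beta$, and by Lemma~\ref{lem:geometry}.3 it equals $\mu_\beta$. Fix such a scheduler $\pi_\beta$. For a node $v$, let $B(v)$ be the set of branches $\beta$ for which $\pi_\beta$ can reach $v$. For $\beta\in B(v)$, let $\nu^v_\beta$ be the output distribution of $\pi_\beta$ conditioned on reaching $v$.

\begin{lemma}[Rigidity]\label{lem:rigid}
For every node $v$ with $B(v)$ infinite, there is a unique $\lambda(v)\ge0$ such that
\[
\nu^v_\beta-\nu^v_\gamma=\lambda(v)\,(\mu_\beta-\mu_\gamma)\qquad\text{for all }\beta,\gamma\in B(v)~.
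\]
\end{lemma}
\begin{proof}
Take $\beta\ne\gamma$ in $B(v)$. Let $p>0$ be the product of the probabilities on the path to $v$. Consider the scheduler that follows $\pi_\beta$ in the subtree at $v$, and $\pi_\gamma$ elsewhere. Its output is
\[
\mu_\gamma+p\,(\nu^v_\beta-\nu^v_\gamma)~,
\]
and it is supported on prefixes of $\beta$ or $\gamma$. By Lemma~\ref{lem:geometry}.3, the claimed equation holds with a factor $\lambda_{\beta\gamma}=\lambda_{\gamma\beta}\ge0$ that may depend on the pair.

For distinct $\beta,\gamma,\zeta\in B(v)$, adding the three equations gives
\[
\lambda_{\beta\gamma}(\mu_\beta-\mu_\gamma)+\lambda_{\gamma\zeta}(\mu_\gamma-\mu_\zeta)+\lambda_{\zeta\beta}(\mu_\zeta-\mu_\beta)=0~.
\]
By linear independence the three factors coincide. So all pairs have the same factor. It is unique because $\mu_\beta\ne\mu_\gamma$.\qed
\end{proof}

The defining equation has the following consequences at nodes with $B(v)$ infinite.
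\begin{enumerate}
\item[(R1)] $\lambda=1$ at the root, and $\lambda=0$ at leaves.
\item[(R2)] At a chance node $v$, all children have the set $B(v)$, and $\lambda(v)$ is the expectation of their values.
\item[(R3)] At a choice node $v$, the sets of the two children partition $B(v)$. A child with an infinite set has the value $\lambda(v)$.
\item[(R4)] $\lambda(v)\cdot\dist(\beta,\gamma)\le1$ for all $\beta,\gamma\in B(v)$.
\end{enumerate}

\begin{lemma}[One level per factor]\label{lem:entropy}
Let $0\le r\le k$, and let $v$ be a node at which the first $k-r$ factors have just been completed. If $B(v)$ is $r$--large, then $\lambda(v)=0$.
\end{lemma}
\begin{proof}
We use induction on $r$. For $r=0$ the node is a leaf, and (R1) applies.

Let $r>0$. Between two guard evaluations, a run passes each occurrence of $\Box$ at most once. Since the next factor is in $\PAST$, the expected number of choice nodes that it visits from $v$ is at most some $M_0<\infty$, for all schedulers.

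Take $(r-1)$--large sets $B_1,\ldots,B_N\subseteq B(v)$ with mutual distance at least $d$. For each $j$, let $\rho_j$ be a scheduler from $v$ that keeps $B(u)\cap B_j$ $(r-1)$--large at every visited node $u$. It exists by (R2), (R3) and Lemma~\ref{lem:large}.1. Let $J(u)$ be the set of $j$ for which $\rho_j$ can reach $u$. By (R4),
\begin{equation}\label{eq:shared}
|J(u)|\ge2\quad\text{implies}\quad\lambda(u)\le1/d~.
\end{equation}

Choose $j$ uniformly and follow $\rho_j$ until the factor ends, which happens almost surely. Let $v=u_0,u_1,\ldots$ be the visited nodes, with the last one repeated. Given $u_t$, the index $j$ is uniform on $J(u_t)$. Put
\[
X_t=\lambda(u_t)\cdot\log_2|J(u_t)|~.
\]
By \eqref{eq:shared}, $0\le X_t\le(\log_2N)/d$.

At a chance node, $J$ is unchanged, so $X_t$ is preserved in expectation by (R2). At a choice node, $\lambda$ is unchanged by (R3). There $\log_2|J|$ falls in expectation by the binary entropy of the split. This entropy is at most $1$, and it is $0$ if $|J|=1$. By \eqref{eq:shared}, $X_t$ falls in expectation by at most $1/d$. When the factor ends, $X_t=0$ by the induction hypothesis.

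Summing the expected decreases and using bounded convergence, we get $X_0\le M_0/d$. That is,
\[
\lambda(v)\cdot d\log_2N\le M_0~.
\]
Since $d\log_2N$ can be made arbitrarily large, $\lambda(v)=0$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:hierarchy}]
The run--time claims were checked after the definition of the programs. Suppose that $H_k$ or $H_\infty$ is equivalent to a composition of $k$ programs in $\PAST$. At the root, the set of branches is $k$--large by Lemma~\ref{lem:large}.2. Lemma~\ref{lem:entropy} gives $\lambda=0$ there, contradicting (R1).\qed
\end{proof}

\section{Run--Times in Context}
\label{sec:context}

We now ask what must be known about a component in order to exchange it safely. A \emph{context} $\Ctx$ is a program with holes, and $\Ctx[C]$ is the result of filling them with $C$. In this section, programs and contexts may use demonic choice and arbitrary distribution expressions. Contexts have access to all variables.

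\begin{theorem}[Full abstraction]\label{thm:context}
For $\mathtt{halt}$--free programs $C$ and $D$, and contexts as above, the following are equivalent.
\begin{enumerate}
\item[(a)] For every context $\Ctx$, if $\Ctx[D]\in\PAST$ then $\Ctx[C]\in\PAST$.
\item[(b)] There is $k\ge1$ with $\ert{C}(kf)\preceq k\,(1+\ert{D}(f))$ for all $f$.
\item[(c)] For every context $\Ctx$, there is $k\ge1$ with $\ert{\Ctx[C]}(0)\preceq k\,(1+\ert{\Ctx[D]}(0))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (c) implies (a).

\emph{(b) implies (c).} For $l\ge1$, write $C\sqsubseteq_lD$ if
\[
\ert{C}(kf)\preceq l+k\cdot\ert{D}(f)\qquad\text{for all $k\ge l$ and all $f$}~.
\]
If (b) holds with the constant $l$, then applying it to $(k/l)f$ and using \eqref{eq:laws} gives $C\sqsubseteq_lD$. Every program is also $\sqsubseteq_1$--related to itself, by \eqref{eq:laws}. It suffices to show that each construct preserves the relation, with a possibly larger $l$.

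Suppose that $C_i\sqsubseteq_{l_i}D_i$ for $i=1,2$. For demonic choice and conditionals, $\max\{l_1,l_2\}$ works. For sequencing and $k\ge l_1+l_2$,
\[
\ert{C_1;C_2}(kf)\preceq l_2+\ert{C_1}\bigl(k\cdot\ert{D_2}(f)\bigr)\preceq l_1+l_2+k\cdot\ert{D_1;D_2}(f)~.
\]
For loops, let $W=\ert{\While\,(\xi)\,\{D_1\}}(f)$, and let $p$ be the probability that $\xi$ holds. For $k\ge l_1+1$,
\begin{align*}
1+(1-p)\,kf+p\cdot\ert{C_1}(kW)
&\preceq1+l_1+k\bigl((1-p)f+p\cdot\ert{D_1}(W)\bigr)\\
&\preceq kW~.
\end{align*}
So $kW$ is an upper invariant of the loop with body $C_1$ and continuation $kf$. Hence the loops are related by $\sqsubseteq_{l_1+1}$.

\emph{(a) implies (b).} Suppose that (b) fails. For each $j\ge1$ there are $f_j$ and $\sigma_j$ with
\begin{equation}\label{eq:fail}
\ert{C}(2^jf_j)(\sigma_j)>2^ja_j,\qquad a_j=1+\ert{D}(f_j)(\sigma_j)<\infty~.
\end{equation}
By continuity, we may take $f_j$ bounded. We may also assume that it depends only on the set $V$ of variables of $C$ and $D$. With fresh numeric variables $j$ and $y$, let $\Ctx$ be
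\begin{align*}
&j:\approx\textstyle\sum_{i\ge1}2^{-i}\langle i\rangle;\quad y:\approx\mathtt{Bernoulli}(1/a_j);\\
&\While\,(y>0)\,\{\,V:=\sigma_j(V);\ [\,\cdot\,];\ y:\approx y-1+\mathtt{Poisson}(f_j(V)/a_j)\,\}~.
\end{align*}

Fill the hole with $D$. An iteration costs $h=|V|+2$ units outside the hole. We claim that $I=1+ha_jy$ is an upper invariant for the continuation $0$. For $y=0$ we have $F(I)=1=I$. For $y>0$, the laws \eqref{eq:laws} give
\[
F(I)=h+1+ha_j(y-1)+\ert{D}(hf_j)(\sigma_j)\le1+ha_jy~.
\]
Hence $\ert{\Ctx[D]}(0)\preceq3+h$.

Now fill the hole with $C$, fix $j$, and start the loop with $y=1$. By \eqref{eq:op} and \eqref{eq:fail}, some scheduler for $C$ from $\sigma_j$ has expected run--time $t$ and final distribution $\nu$ with
\[
t+2^j\,\E_\nu[f_j]>2^ja_j~.
\]
Use this scheduler in every iteration. If $t=\infty$, the loop has infinite expected run--time. Otherwise, the number of iterations is the total size of a branching process with mean offspring $m=\E_\nu[f_j]/a_j$. Its expectation is $\sum_{i\ge0}m^i$, which is infinite if $m\ge1$. If $m<1$, Wald's identity shows that the expected time spent in $C$ is $t/(1-m)>2^ja_j$.

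In every case the loop takes expected time at least $2^ja_j$. Therefore
\[
\ert{\Ctx[C]}(0)\succeq\sum_{j\ge1}2^{-j}a_j^{-1}\cdot2^ja_j=\infty~,
\]
and (a) fails.\qed
\end{proof}

\begin{corollary}[Fully probabilistic programs]
Let $C$ and $D$ be fully probabilistic. The conditions of Theorem~\ref{thm:context} hold iff there is $k\ge1$ with the following property. From every $\sigma$ with $\ert{D}(0)(\sigma)<\infty$, the two programs have the same distribution of final states, and
\[
\ert{C}(0)(\sigma)\le k\,(1+\ert{D}(0)(\sigma))~.
\]
\end{corollary}
\begin{proof}
By \eqref{eq:op}, $\ert{C}(f)(\sigma)$ is $\ert{C}(0)(\sigma)$ plus the expected final value of $f$, and likewise for $D$. So the stated property implies (b).

Conversely, assume (b) and take such a $\sigma$. The choice $f=0$ gives the run--time bound, so both programs terminate almost surely from $\sigma$. Next let $f$ be $r$ times the indicator of a state $\tau$, and let $r\to\infty$. This shows that $C$ ends in $\tau$ with at most the probability that $D$ does. Both distributions have mass one, so they are equal.\qed
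\end{proof}

Thus the constant factor that Nielson's logic~\cite{Nie} ignores is exactly the slack in run--time that all these contexts tolerate. They tolerate no slack in the probabilities.

\section{Conclusion}
\label{sec:conclusion}

For elementary programs without non--determinism, the counterexample of~\cite{KKMO} describes the general case. Every almost--surely terminating program is equivalent to a geometric doubling loop followed by a program with finite expected run--time. The same construction identifies Levin's polynomial time on average with the closure of expected polynomial time. Demonic choice replaces this collapse by an infinite hierarchy. With or without it, a scaled inequality between $\mathsf{ert}$--transformers characterizes safe replacement in contexts with arbitrary distribution expressions.

Three questions remain open. We have not optimized the polynomial overhead of the factorization. We have not characterized the demonic programs that admit a finite factorization. Finally, the contexts in Theorem~\ref{thm:context} need not be computable, and we have not determined the preorder induced by elementary contexts.

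\begin{thebibliography}{99}
\bibitem{ACN} Agrawal, S., Chatterjee, K., Novotn\'y, P.: Lexicographic ranking supermartingales: an efficient approach to termination of probabilistic programs. Proc. ACM Program. Lang. 2(POPL) (2018)
\bibitem{AKT} Ajtai, M., Koml\'os, J., Tusn\'ady, G.: On optimal matchings. Combinatorica 4, 259--264 (1984)
\bibitem{AMS} Avanzini, M., Moser, G., Schaper, M.: A modular cost analysis for probabilistic programs. Proc. ACM Program. Lang. 4(OOPSLA) (2020)
\bibitem{BT} Bogdanov, A., Trevisan, L.: Average-case complexity. Found. Trends Theor. Comput. Sci. 2(1) (2006)
\bibitem{BG} Bournez, O., Garnier, F.: Proving positive almost-sure termination. In: RTA. LNCS, vol. 3467. Springer (2005)
\bibitem{FH} Ferrer Fioriti, L.M., Hermanns, H.: Probabilistic termination: soundness, completeness, and compositionality. In: POPL, pp. 489--501. ACM (2015)
\bibitem{GLMP} G\"obel, A., Liu, J., Manurangsi, P., Pappik, M.: Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882 (2024)
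\bibitem{Gol} Goldreich, O.: On expected probabilistic polynomial-time adversaries: a suggestion for restricted definitions and their benefits. J. Cryptology 23(1) (2010)
\bibitem{HP} Holroyd, A.E., Peres, Y.: Extra heads and invariant allocations. Ann. Probab. 33(1), 31--52 (2005)
\bibitem{HFCG} Huang, M., Fu, H., Chatterjee, K., Goharshady, A.K.: Modular verification for almost-sure termination of probabilistic programs. Proc. ACM Program. Lang. 3(OOPSLA) (2019)
\bibitem{KK} Kaminski, B.L., Katoen, J.-P.: On the hardness of almost-sure termination. In: MFCS. LNCS, vol. 9234, pp. 307--318. Springer (2015)
\bibitem{KKMO} Kaminski, B.L., Katoen, J.-P., Matheja, C., Olmedo, F.: Weakest precondition reasoning for expected run-times of probabilistic programs. In: ESOP. Springer (2016). arXiv:1601.01001
\bibitem{KL} Katz, J., Lindell, Y.: Handling expected polynomial-time strategies in simulation-based security proofs. J. Cryptology 21(3) (2008)
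\bibitem{KO} Keane, M.S., O'Brien, G.L.: A Bernoulli factory. ACM Trans. Model. Comput. Simul. 4(2), 213--219 (1994)
\bibitem{KY} Knuth, D.E., Yao, A.C.: The complexity of nonuniform random number generation. In: Algorithms and Complexity: New Directions and Recent Results. Academic Press (1976)
\bibitem{Levin} Levin, L.A.: Average case complete problems. SIAM J. Comput. 15(1), 285--286 (1986)
\bibitem{MS} Majumdar, R., Sathiyanarayana, V.R.: Positive almost-sure termination: complexity and proof rules. Proc. ACM Program. Lang. 8(POPL) (2024)
\bibitem{McD} McDiarmid, C.: On the method of bounded differences. In: Surveys in Combinatorics, pp. 148--188. Cambridge University Press (1989)
\bibitem{MM} McIver, A., Morgan, C.: Abstraction, Refinement and Proof for Probabilistic Systems. Springer (2005)
\bibitem{NP} Nacu, \c{S}., Peres, Y.: Fast simulation of new coins from old. Ann. Appl. Probab. 15(1A), 93--115 (2005)
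\bibitem{Nie} Nielson, H.R.: A Hoare-like proof system for analysing the computation time of programs. Sci. Comput. Program. 9(2), 107--136 (1987)
\bibitem{Sands} Sands, D.: Operational theories of improvement in functional languages. In: Glasgow Workshop on Functional Programming. Springer (1991)
\bibitem{She} Shephard, G.C.: Decomposable convex polyhedra. Mathematika 10, 89--95 (1963)
\end{thebibliography}

\appendix
\section{Omitted Calculations}

\subsection{The Recurrence in Lemma~\ref{lem:stop}}
\label{app:rec}

We prove \eqref{eq:mean}. For $r\ge2$, put
\[
E_r=\sum_{l\ge r}2\cdot16^{-l}=\tfrac{32}{15}\,16^{-r}\le\tfrac2{15}\,4^{-r}~.
\]
Unrolling \eqref{eq:rec} from $z_K=\theta$ gives
\[
z_{n-1}\le\max\Bigl\{\theta+E_{K+1},\ \max_{K<r<n}(\gamma_r+E_r)\Bigr\}~.
\]
We compare each term with $\gamma_n$. Let $p_n=\Pr(T_1\le2^n)$. By hypothesis, $p_n\ge1-4^{-K-1}\ge\frac{15}{16}$.

Since $n>K$, we have $\gamma_n=(1-4^{-n})\,p_n\ge1-\frac12\,4^{-K}$. Therefore
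\[
\theta+E_{K+1}-\gamma_n\le\bigl(-\tfrac12+\tfrac1{30}\bigr)4^{-K}\le-4^{-K-1}\le-4^{-n}~.
\]
For $K<r<n$, we have $\gamma_r\le(1-4^{-r})\,p_n$. So $\gamma_n-\gamma_r\ge(4^{-r}-4^{-n})\,p_n\ge\frac12\,4^{-r}$, and
\[
\gamma_r+E_r-\gamma_n\le\bigl(-\tfrac12+\tfrac2{15}\bigr)4^{-r}\le-4^{-r-1}\le-4^{-n}~.
\]

\subsection{Closure of $\AVP$ under Composition}
\label{app:avp}

Let $C_1,C_2\in\AVP$ be elementary. Run--times are integers, so we can choose common constants $0<\delta\le1$ and $c,d\ge1$ with $\E[T^\delta]\le c\,(1+|\sigma|)^d$ for both programs. Put $\epsilon=\delta^2/d\le\delta$.

Let $T'$ and $T''$ be the times spent in $C_1$ and $C_2$ during a run of $C_1;C_2$ from $\sigma$. The intermediate state has size at most $|\sigma|+T'$. By Jensen's inequality,
\[
\E\bigl[(T'')^\epsilon\mid\text{run of }C_1\bigr]\le\bigl(c\,(1+|\sigma|+T')^d\bigr)^{\epsilon/\delta}\le c\,(1+|\sigma|+T')^\delta~.
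\]
The maps $t\mapsto t^\epsilon$ and $t\mapsto t^\delta$ are subadditive. Hence
\[
\E\bigl[(T'+T'')^\epsilon\bigr]\le(1+c)\,\E\bigl[(T')^\delta\bigr]+c\,(1+|\sigma|)~,
\]
which is bounded by a polynomial in $|\sigma|$.

\end{document}
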